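# Limits of Learning Reductions for Knapsack Constrained Contextual Submodular List Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a learning reduction can compete with the best *deterministic* list of policies when item lengths depend on the context. Zhou et al. (2013) obtained the ratio $1-1/e$ against a randomly thinned list and left the deterministic comparison open. We show that no constant ratio is possible. If lengths lie in $[1,\rho]$ and the reduction can optimize $t$ policies jointly, the optimal ratio is $\Theta(\min\{1,t^2/\rho\})$. Against lists that fit in every context, the optimal ratio for $t=1$ under a strict budget is exactly $1/2$. The impossibility results are unconditional and allow arbitrary predictors. The matching algorithms use an optimal rounding scheme for the knapsack polytope that never evaluates the reward.

## 1 Introduction

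Summarization, recommendation and motion planning systems often fill a limited budget with items proposed by learned policies. The reward is typically submodular and can be measured only on training examples. Under a knapsack budget there is a further difficulty: a policy has no fixed cost. It may select a short sentence from one document and a long one from the next, so the number of policies that get to act varies with the input.

This difficulty is absent from the classical results. For fixed costs and a known reward, partial enumeration achieves $1-1/e$ (Sviridenko, 2004). The same ratio holds online if the budget is met in expectation (Streeter & Golovin, 2008). For unit costs, CONSEQOPT (Dey et al., 2012) and SCP (Ross et al., 2013) achieve $1-1/e$ in the contextual setting by reduction to cost-sensitive classification.

Zhou et al. (2013) extended both reductions to context-dependent lengths. Their benchmark keeps each prediction $s$ of the optimal policy list only with probability $1/\ell(s)$. For lengths in $[1,\rho]$, this gives the ratio $(1-1/e)/\rho$ against the list itself. We know of no later published result that removes the factor $\rho$ or shows it to be necessary.

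In this paper we determine the optimal dependence on $\rho$. Any method that selects policies one at a time must lose a factor of order $\rho$. Selecting $t$ policies jointly recovers a factor of order $t^2$, so a constant ratio requires $t=\Omega(\sqrt\rho)$, and that order suffices. If the comparison list never overflows, one-at-a-time selection does give a constant under a strict budget. That constant is $1/2$, which is below the classical $1-1/e$.

Our proofs build on several earlier ideas. Hiding good hypotheses from an optimization oracle is in the spirit of Hazan & Koren (2016). The $t^2$ law has the same source as the approximate degree of OR (Nisan & Szegedy, 1994). Our hard distribution adapts the square-spaced dual witness of Špalek (2008), read as a statement of bounded indistinguishability (Bogdanov et al., 2016). Approximate degree plays a similar role in agnostic classification (Kalai et al., 2008; Gollakota et al., 2020).

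Our rounding sets aside the longest items, as in the analysis of Greedy+Max (Avdiukhin et al., 2019). Unlike that algorithm, it is *oblivious* (Feige et al., 2016): it cannot evaluate the reward. The usual oblivious approach samples independently at rate $q\le 1$, retaining a fraction $1-e^{-q}$ of the relaxed value, and then resolves contention (Chekuri et al., 2014). Even with the optimal knapsack balance $1/(1+q)$ of Goemans & Pan (2026), the product of these factors is below $0.317$. We obtain $1/2$, which is best possible.

## 2 Background

A state $x\sim D$ comes with a set $S_x$ of at most $n$ items. Each item has an observable length $\ell(s)\in[1,\rho]$. The budget is $W$, and $\rho\le W$ are integers. The reward $f_x:2^{S_x}\to[0,1]$ is monotone and submodular, with $f_x(\emptyset)=0$. Writing $f(s\mid A)=f(A\cup\{s\})-f(A)$, we have, for all sets $A,A'$,

$$f(A')\le f(A)+\sum_{s\in A'}f(s\mid A).\tag{1}$$

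We use the fractional knapsack polytope and the extension of Wolsey (1982):

$$\mathcal P_x=\Big\{y\in\mathbb R_{\ge0}^{S_x}:\sum_s\ell(s)y_s\le W\Big\},\qquad f^*(y)=\min_A\Big[f(A)+\sum_sy_sf(s\mid A)\Big].$$

A policy maps $x$ to an item of $S_x$, and $\Pi$ is an indexed class of $N$ policies. For a list $L=(\pi_1,\dots,\pi_k)$ from $\Pi$ with $k\le W$, define

$$C_i(x)=\sum_{j\le i}\ell(\pi_j(x)),\qquad L(x)=\{\pi_i(x):C_i(x)\le W\},\qquad F(L)=\mathbb E_x f_x(L(x)).$$

Thus the list runs until the budget is exhausted, and repeated items are charged each time. Let $\mathrm{OPT}$ be the largest value of $F(L)$. Let $\mathrm{OPT}_{\rm fit}$ be the largest value among lists that *always fit*, meaning $C_k(x)\le W$ for every $x$.

## 3 Competing with Deterministic Policy Lists

A learner receives i.i.d. training states together with their reward functions. Their number may be any finite function of $N,n,W,t$ and the desired accuracy. The learner then sees a fresh state $x$, without $f_x$, and outputs any subset of $S_x$ of length at most $W$. Its computation is unrestricted, but it accesses $\Pi$ through an oracle, during training or at test time.

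### 3.1 Order one: Selecting a single policy

In an order-one call, the learner submits an arbitrary real-valued score of an (index, policy) pair. It receives the best pair, including a full description of the policy.

This covers cost-sensitive classification, minimization of any surrogate loss, and evaluation of a named policy. It also covers a draw from Randomized Weighted Majority, by scoring each policy with its log-weight plus independent Gumbel noise.

### 3.2 Order $t$: Selecting several policies jointly

In an order-$t$ call, the score is a function of a $t$-tuple of such pairs, with repetitions allowed. The best tuple is returned, with ties broken lexicographically by index. Partial enumeration over triples of policies, for example, has order three.

With $N$ calls the learner can read the whole class and search all lists. We therefore call a ratio $\alpha$ *achievable at order $t$* if, for every $n$ and $\varepsilon>0$, some learner makes $o(N)$ order-$t$ calls and has expected reward at least $\alpha\,\mathrm{OPT}-\varepsilon$ on every instance. Here $N\to\infty$ with the other parameters fixed.

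Let $\alpha_t(W,\rho)$ be the supremum of the achievable ratios. Define $\alpha_t^{\rm fit}(W)$ in the same way, using $\mathrm{OPT}_{\rm fit}$ and $\rho=W$.

### 3.3 Algorithm

We learn a fractional selection of items and then round it. Algorithm 1 returns a feasible prediction $Y$ and an auxiliary set $A$ that is used for training.

> **Algorithm 1: ROUND$(y)$, for $y\in\mathcal P_x$**
>
> 1. If $\sum_sy_s\le1$, return $A=\emptyset$, with $Y=\{s\}$ with probability $y_s$ and $Y=\emptyset$ otherwise.
> 2. Sort the items by decreasing length. Write $y=p+\omega\nu$, where $p$ is the first unit of mass, $\nu$ is a probability distribution and $\omega>0$. Let $\theta$ be the smallest length in the support of $p$.
> 3. Draw items i.i.d. from $\nu$ until their total length exceeds $W-\theta$. Let $G$ be the set drawn.
> 4. Choose $i$ uniformly from $\{0,\dots,W-1\}$ and draw $i$ fresh items from $\nu$. Repeat this step from scratch until their total length $c$ is at most $W-\theta$. Let $A$ be the set drawn.
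> 5. Draw $s\sim p$. If $c+\ell(s)\le W$, let $Y$ be $A\cup\{s\}$ or $G$ with equal probability. Otherwise let $Y$ be $A$ or $\{s\}$ with equal probability.

Total lengths in steps 3 and 4 count repetitions. Step 4 takes at most $W$ trials in expectation.

The learner searches the convex hull of a finite class $\mathcal H$ of maps $x\mapsto h(x)\in\mathbb R^{S_x}$. We require $0\in\mathcal H$ and $\|h(x)\|_2\le R$.

For such a vector-valued map $z$ and a training state $x$, define the random vector $\mathrm{GRAD}(z,x)$ as follows. Let $y$ be the Euclidean projection of $z(x)$ onto $\mathcal P_x$. Draw $A$ from $\mathrm{ROUND}(y)$ and put $g_s=f_x(s\mid A)$. Let $u$ be the unit vector along $z(x)-y$, or zero if $z(x)=y$. Then $\mathrm{GRAD}(z,x)=g-\|g\|_2\,u$.

> **Algorithm 2: Fractional list learner**
>
> **Input:** $\mathcal H$, $R$ and $T\ge2$. Set $\eta=R/(2\sqrt{nT})$ and $M=\lceil32T^3\ln(2|\mathcal H|)\rceil$.
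>
> For $\tau=1,\dots,T$, start from $z=0$ and repeat steps 1–3 a total of $\lceil2T\ln T\rceil$ times. Call the result $z_\tau$.
>
> 1. Draw $M$ fresh states. On each, compute $w(x)=\eta\sum_{\tau'<\tau}\mathrm{GRAD}(z_{\tau'},x)-z(x)$.
> 2. Find $h\in\mathcal H$ maximizing the sample average of $w(x)\cdot h(x)$.
> 3. Set $z\leftarrow(1-1/T)z+h/T$.
>
> **Prediction:** choose $\tau$ uniformly, project $z_\tau(x)$ onto $\mathcal P_x$, and output the set $Y$ from ROUND.

#### 3.3.1 Reduction to Policy Selection

Let $e_s$ be the indicator vector of item $s$. Against lists that always fit, we use

$$\mathcal H_{\rm fit}=\{0\}\cup\{x\mapsto We_{\pi(x)}:\pi\in\Pi\},\qquad R=W.$$

Step 2 is then ordinary cost-sensitive classification with costs $-w(x)$, followed by a comparison with zero. Against general lists, we use $R=7^tW$ and

$$\mathcal H_t=\{0\}\cup\Big\{x\mapsto\pm R\,e_{\pi_0(x)}\prod_{j=1}^r\frac{\ell(\pi_j(x))}{\rho}\;:\;0\le r<t,\ \ \pi_0,\dots,\pi_r\in\Pi\Big\}.$$

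Step 2 is then one order-$t$ call. One policy proposes an item, and the others contribute only the lengths of their predictions.

### 3.4 Theoretical Guarantees

Our main result determines the optimal ratio up to an absolute constant.

**Theorem 1.** *For all $t\ge1$ and $1\le\rho\le W$,*

$$\frac1{36}\min\Big\{1,\frac{t^2}{\rho}\Big\}\;\le\;\alpha_t(W,\rho)\;\le\;\frac{20\,t^2}{\rho}.$$

*The left bound is attained with $\mathrm{poly}(n,W,2^t,1/\varepsilon)$ calls and $\mathrm{poly}(n,W,2^t,1/\varepsilon)\log(2N)$ training states. If the learner alone is given budget $\beta W$ for some $\beta\ge1$, its ratio is still at most $20\beta t^2/\rho$.*

The hard instances use only two lengths and have one rewarding item per state. We credit the comparison list only on states where all of it fits. The impossibility therefore holds whether that list stops at an overflowing item, skips it or keeps it. Taking $\beta=2$ covers the convention of Zhou et al. (2013), in which the learner's last item may exceed the budget.

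The algorithm gains the factor $t^2$ by replacing the test $C_i(x)\le W$ with a nonnegative polynomial in $C_i(x)$ of degree less than $t$. Such a polynomial can concentrate on the first $1/t^2$ fraction of its range.

#### 3.4.1 Lists That Always Fit

Removing overflow from the benchmark restores a constant ratio, but not the classical one.

**Theorem 2.** *For every $W\ge16$,*

$$\frac12\;\le\;\alpha_1^{\rm fit}(W)\;\le\;\frac12\Big(1+\frac1{\lfloor W^{1/4}\rfloor}\Big)^2.$$

*The ratio $1/2$ is attained for every $W$, with $\mathrm{poly}(n,W,1/\varepsilon)$ cost-sensitive classification calls. Hence the best ratio valid for all budgets is exactly $1/2$.*

The impossibility holds even for additive rewards. Unlike Theorem 1, it relies on the learner's budget being strict. We do not determine $\alpha_t^{\rm fit}$ for $t\ge2$.

## 4 Application to SCP and CONSEQOPT

With Randomized Weighted Majority, both reductions have order one and need $O(\log N)$ draws at fixed $W$ and accuracy. For this order we also obtain the leading constant.

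**Corollary 1.** *Let $\rho<W$ and $a=\lfloor W/\rho\rfloor$. Then*

$$1-e^{-a/W}\le\alpha_1(W,\rho)\le\frac{a}{W-\rho+1}.$$

*If the learner's last item may exceed the budget, the right bound holds with numerator $a+1$. In either case the optimal ratio is $(1+o(1))/\rho$ as $\rho\to\infty$ and $W/\rho\to\infty$.*

In this regime, the ratio $(1-1/e)/\rho$ implied by Zhou et al. (2013) can be improved by a factor tending to $e/(e-1)$, and no further. The optimum is attained by ignoring the observed lengths and predicting $\lfloor W/\rho\rfloor$ items.

These statements concern guarantees that hold for every policy class. They do not exclude better performance on structured classes or benign data, such as that reported in the summarization experiments of Zhou et al.

## References

- Avdiukhin, D., Yaroslavtsev, G., and Zhou, S. "Bring your own greedy"+Max: Near-optimal 1/2-approximations for submodular knapsack. arXiv:1910.05646, 2019.
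- Bogdanov, A., Ishai, Y., Viola, E., and Williamson, C. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- Buchbinder, N., Naor, J., and Wajc, D. Chasing submodular objectives, and submodular maximization via cutting planes. arXiv:2511.13605, 2025.
- Chekuri, C., Vondrák, J., and Zenklusen, R. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 2014.
- Cutkosky, A. and Orabona, F. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- Dey, D., Liu, T. Y., Hebert, M., and Bagnell, J. A. Predicting contextual sequences via submodular function maximization. arXiv:1202.2112, 2012.
- Feige, U., Feldman, M., and Talgam-Cohen, I. Oblivious rounding and the integrality gap. *APPROX*, 2016.
- Goemans, M. X. and Pan, Y. A better-than-3 approximation algorithm for demand matching via knapsack intersection LP and contention resolution. arXiv:2609.17932, 2026.
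- Gollakota, A., Karmalkar, S., and Klivans, A. The polynomial method is universal for distribution-free correlational SQ learning. arXiv:2010.11925, 2020.
- Hazan, E. and Kale, S. Projection-free online learning. *ICML*, 2012.
- Hazan, E. and Koren, T. The computational power of optimization in online learning. *STOC*, 2016.
- Kalai, A., Klivans, A., Mansour, Y., and Servedio, R. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
- Ross, S., Zhou, J., Yue, Y., Dey, D., and Bagnell, J. A. Learning policies for contextual submodular prediction. *ICML*, 2013.
- Shalev-Shwartz, S. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.
- Špalek, R. A dual polynomial for OR. arXiv preprint, 2008.
- Streeter, M. and Golovin, D. An online algorithm for maximizing submodular functions. *NIPS*, 2008.
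- Sviridenko, M. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 2004.
- Wolsey, L. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.
- Zhou, J., Ross, S., Yue, Y., Dey, D., and Bagnell, J. A. Knapsack constrained contextual submodular list prediction with application to multi-document summarization. arXiv preprint, 2013.

## Appendix: Proofs of Theoretical Results

### Preliminaries

Lemmas 1–3 support the algorithms, and Lemmas 4 and 5 support the impossibility results.

**Lemma 1.** *For $y\in\mathcal P_x$, Algorithm 1 returns a set $Y$ of length at most $W$. For every monotone submodular $f$ with $f(\emptyset)=0$,*

$$\mathbb E\Big[f(A)+\sum_sy_sf(s\mid A)\Big]\le2\,\mathbb Ef(Y).$$

*In particular, $\mathbb Ef(Y)\ge f^*(y)/2$.*

*Proof.* If $\sum_sy_s\le1$, the left side equals $\mathbb Ef(Y)$.

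Otherwise, draw $r_1,r_2,\dots$ i.i.d. from $\nu$. Put $G_i=\{r_1,\dots,r_i\}$ and $c_i=\sum_{j\le i}\ell(r_j)$. Let $\kappa\le W$ be the first index with $c_\kappa>W-\theta$. Then $G$ has the law of $G_\kappa$. Items drawn from $\nu$ have length at most $\theta$, so $G$ is feasible. The other possible outputs are feasible by construction.

By step 4, every function $\chi$ satisfies

$$\mathbb E\chi(A,c)=\frac{\mathbb E\sum_{i=0}^{\kappa-1}\chi(G_i,c_i)}{\mathbb E\kappa}.\tag{2}$$

The event $i<\kappa$ depends only on $r_1,\dots,r_i$. Telescoping and (2) therefore give, for an independent $r\sim\nu$,

$$\mathbb Ef(G)=\mathbb E\sum_{i<\kappa}f(r_{i+1}\mid G_i)=\mathbb E\kappa\cdot\mathbb Ef(r\mid A).\tag{3}$$

Let $\mathcal E$ be the event $c+\ell(s)\le W$ in step 5. Let $\ell_p$ and $\ell_\nu$ be the mean lengths under $p$ and $\nu$, so that $\ell_p+\omega\ell_\nu\le W$. For fixed $s$ in the support of $p$, let $\kappa_s\le\kappa$ be the first index with $c_{\kappa_s}>W-\ell(s)$. Wald's identity gives $\ell_\nu\,\mathbb E\kappa_s\ge W-\ell(s)$. By (2),

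$$\Pr(\mathcal E)=\frac{\sum_sp_s\,\mathbb E\kappa_s}{\mathbb E\kappa}\ge\frac{W-\ell_p}{\ell_\nu\,\mathbb E\kappa}\ge\frac{\omega}{\mathbb E\kappa}.$$

Together with (3), this shows $\omega\,\mathbb Ef(r\mid A)\le\Pr(\mathcal E)\,\mathbb Ef(G)$. Since $G$ is independent of $\mathcal E$ and $f$ is subadditive, the left side of the lemma equals

$$\mathbb Ef(A\cup\{s\})+\omega\,\mathbb Ef(r\mid A)\le\mathbb E\Big[\mathbf 1_{\mathcal E}\big(f(A\cup\{s\})+f(G)\big)+\mathbf 1_{\mathcal E^c}\big(f(A)+f(\{s\})\big)\Big].$$

The last expression is $2\,\mathbb Ef(Y)$. ∎

Two items with equal additive value and length just above $W/2$ show that the factor 2 cannot be improved.

The next proof combines Lemma 1 with known tools. A random set serves as a linear upper bound on $f^*$, as in Buchbinder et al. (2025). The correction in GRAD follows Cutkosky & Orabona (2018), and the conditional gradient steps follow Hazan & Kale (2012).

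**Lemma 2.** *Suppose $z^*\in K=\operatorname{conv}\mathcal H$ and $z^*(x)\in\mathcal P_x$ for all $x$. Then Algorithm 2 has expected reward at least*

$$\tfrac12\,\mathbb E_xf_x^*(z^*(x))-5R\sqrt{n/T}.$$

*Proof.* Use the inner product $\langle z,z'\rangle=\mathbb E_x[z(x)\cdot z'(x)]$ and its norm. Let $v_\tau(x)$ be the mean of $\mathrm{GRAD}(z_\tau,x)$ given $z_\tau$ and $x$. Every value of GRAD has Euclidean norm at most $\Gamma=2\sqrt n$.

*Reduction to regret.* Fix $\tau$ and $x$, and suppress $x$. Since $y$ is the projection of $z_\tau$ and $z^*$ is feasible, $u\cdot(z_\tau-z^*)\ge\|z_\tau-y\|_2$. Cauchy–Schwarz then gives

$$(g-\|g\|_2u)\cdot(z^*-z_\tau)\ge g\cdot(z^*-y).$$

By the definition of $f^*$ and Lemma 1,

$$f^*(z^*)\le\mathbb E[f(A)+g\cdot y]+\mathbb E[g\cdot(z^*-y)]\le2\,\mathbb Ef(Y)+v_\tau\cdot(z^*-z_\tau).$$

Averaging over $x$ and $\tau$, it suffices to prove

$$\frac1T\,\mathbb E\sum_\tau\langle v_\tau,z^*-z_\tau\rangle\le\frac{5R\Gamma}{\sqrt T}.\tag{4}$$

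*Exact iterates.* Put $\zeta_\tau=\eta\sum_{\tau'<\tau}v_{\tau'}$. Let $\hat z_\tau$ maximize $\Phi_\tau(z)=\langle\zeta_\tau,z\rangle-\frac12\|z\|^2$ over $K$. The regret bound for Follow the Regularized Leader (Shalev-Shwartz, 2012, Theorem 2.11) holds for every sequence with $\|v_\tau\|\le\Gamma$. It gives

$$\sum_\tau\langle v_\tau,z^*-\hat z_\tau\rangle\le\frac{R^2}{2\eta}+\eta T\Gamma^2=\frac32R\Gamma\sqrt T.\tag{5}$$

*Computed iterates.* Condition on the history before an inner step. Each $w(x)\cdot h(x)$ has mean $\langle\zeta_\tau-z,h\rangle$ and absolute value at most $2R^2\sqrt T$. By the Hoeffding maximal inequality, the selected $h$ falls short of maximizing this mean by at most

$$4R^2\sqrt T\,\sqrt{2\ln(2|\mathcal H|)/M}\le R^2/T$$

in expectation.

Let $\Delta=\Phi_\tau(\hat z_\tau)-\Phi_\tau(z)$. Concavity gives $\max_{h}\langle\zeta_\tau-z,h-z\rangle\ge\Delta$. Expanding the quadratic and using $\|h-z\|\le2R$, we obtain

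$$\mathbb E\Delta_{\rm new}\le(1-1/T)\Delta+3R^2/T^2.$$

Initially $\Delta\le R^2\sqrt T$, so at the end of the inner loop $\mathbb E\Delta\le4R^2/T$. Strong concavity gives $\|z_\tau-\hat z_\tau\|^2\le2\Delta$, and hence $\mathbb E\|z_\tau-\hat z_\tau\|\le R\sqrt{8/T}$. Together with (5) and $3/2+\sqrt8<5$, this proves (4). ∎

The following lemma records standard properties of the Fejér kernel.

**Lemma 3.** *For each integer $m\ge1$ there is a polynomial $p_m$ of degree at most $m-1$ such that*

$$0\le p_m(u)\le\min\{1,1/(m^2u)\}\ \text{ on }(0,1],\qquad p_m(u)\ge2/3\ \text{ on }(0,1/m^2].$$

*The absolute values of its coefficients sum to at most $7^{m-1}$.*

*Proof.* Let $\mathsf T_j$ be the Chebyshev polynomials. For $u=\sin^2\varphi$, set

$$p_m(u)=\frac1{m^2}\sum_{i,j=1}^m\mathsf T_{|i-j|}(1-2u)=\frac1{m^2}\sum_{i,j=1}^m\cos\big(2(i-j)\varphi\big)=\frac{\sin^2(m\varphi)}{m^2\sin^2\varphi}.$$

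The first bounds follow from the last two expressions. Since $\cos(2j\varphi)\ge1-2j^2u$ for integer $j$, we also have $p_m(u)\ge1-u(m^2-1)/3$. Finally, the recurrence $\mathsf T_{j+1}(v)=2v\mathsf T_j(v)-\mathsf T_{j-1}(v)$ shows by induction that the absolute coefficients of $\mathsf T_j(1-2u)$ sum to at most $7^j$. ∎

For the impossibility results, fix an item set $S$ with lengths, and integers $t\le k\le W$. A *$t$-hiding family* consists of rewards $f_1,\dots,f_d$ and distributions $\mu_1,\dots,\mu_d$ on $S^k$. We require that the marginal of $\mu_\sigma$ on any $t$ coordinates does not depend on $\sigma$. For uniform $\sigma$, define two values:

- The *planted value* $V$ is the expected value under $f_\sigma$ of a sequence drawn from $\mu_\sigma$ and truncated at length $W$.
- The *blind value* is $B=\max_Y\mathbb E_\sigma f_\sigma(Y)$, where $Y$ ranges over the sets the learner may output.

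**Lemma 4.** *If a $t$-hiding family has $V>0$, no ratio above $B/V$ is achievable at order $t$. If every sequence in the support of every $\mu_\sigma$ has length at most $W$, the same holds against $\mathrm{OPT}_{\rm fit}$.*

*Proof.* Let $N\ge2k$ be a multiple of $k$. Consider a learner with ratio $\alpha$ and error $\varepsilon$ that makes at most $Q$ calls. Let $D$ be uniform on a finite set, large enough that the test state occurs in training with probability at most $\varepsilon$. Give each state $x$ the item set $S$ and the reward $f_{\sigma_x}$, where the $\sigma_x$ are independent and uniform.

Split the policy indices into $N/k$ groups of size $k$, and choose a group $J$ uniformly. We construct several classes on one probability space.

- In the *null class*, the outputs of each group at each state are drawn from $\mu_1$, independently of everything else.
- The *planted class* replaces group $J$ by a list $L^*$. Its outputs at $x$ are drawn from $\mu_{\sigma_x}$, independently across states.
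- For each $t$-subset $I\subseteq\{1,\dots,k\}$, the *$I$-hybrid* agrees with the planted class outside group $J$ and on the members $I$ of that group. At each state, the other members are redrawn from $\mu_1$ conditioned on the coordinates in $I$.

Run the learner on all these classes with the same states, rewards and coins.

Given $J$ and all the $\sigma_x$, each hybrid has the same law as the null class, by the hiding property. So in the null run, and in each hybrid run taken separately, $J$ is independent of the transcript. A run is shown members of at most $tQ$ groups. Thus, except with probability

$$\delta=\Big(\binom kt+1\Big)\frac{tkQ}{N},$$

none of these runs is shown a member of group $J$.

On this event the planted run coincides with the null run. To see this, suppose all runs agree up to some call. Tuples avoiding group $J$ have the same scores in every class. The null run and all hybrid runs therefore return the same tuple, namely the best one avoiding $J$. Any tuple meeting group $J$ uses only members from some $t$-subset $I$. Its score in the planted class equals its score in the $I$-hybrid, where it lost to the returned tuple. So the planted run receives the same answer, and the claim follows by induction.

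The null class is independent of all the $\sigma_x$. On a test state $x$ not seen in training, the output of the null run is therefore independent of $\sigma_x$, and its expected reward is at most $B$. Hence the planted run earns at most $B+\varepsilon+\delta$ in expectation, while $\mathbb EF(L^*)=V$.

Averaging the learner's guarantee over the planted instance gives

$$\alpha V\le B+2\varepsilon+\delta.$$

Let $N\to\infty$ and then $\varepsilon\to0$. Under the additional hypothesis, $L^*$ always fits, so the same argument applies to $\mathrm{OPT}_{\rm fit}$. ∎

**Lemma 5.** *Let $d>k\ge t^2+1$, $1\le b\le\rho$ and $b+k-1\le W$. Put $\Lambda=\lfloor(k-1)/t^2\rfloor$. Take $d$ long items of length $b$ and one filler of length 1. For each long item $\sigma$, let $f_\sigma(Y)=\mathbf 1\{\sigma\in Y\}$. These rewards admit a $t$-hiding family with $V\ge1/((d-1)Z)$, where*

$$Z\le\frac{t+1}{d-k}+\frac{5}{2\Lambda}.$$

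*For $t=1$, we have $Z=\frac1{d-1}+\frac1k$. If the learner can output at most $a$ long items, then $B/V\le aZ$.*

*Proof.* For $0\le i\le t$, put $j_i=1+\Lambda i^2\le k$. Let $\psi_0=1$, and let $\psi_i=2\binom{2t}{t+i}/\binom{2t}{t}\le2$ for $i\ge1$. Every polynomial $P$ of degree less than $t$ satisfies

$$\sum_{i=0}^t(-1)^i\psi_iP(j_i)=\binom{2t}{t}^{-1}\sum_{i=-t}^t(-1)^i\binom{2t}{t+i}P(1+\Lambda i^2)=0,\tag{6}$$

because a finite difference of order $2t$ annihilates polynomials of lower degree. Define

$$w_i=\begin{cases}\psi_i/(d-j_i)&i\text{ even},\\ \psi_i/j_i&i\text{ odd},\end{cases}\qquad Z=\sum_{i=0}^tw_i.$$

To sample from $\mu_\sigma$, first choose $i$ with probability $w_i/Z$. Next choose a uniformly random set $U$ of $j_i$ long items, conditioned to contain $\sigma$ if $i$ is even and to avoid $\sigma$ if $i$ is odd. Place these items in uniformly random distinct positions, and put the filler in all other positions.

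We verify the hiding property. Write $(v)_r=v(v-1)\cdots(v-r+1)$. Fix a set $U'$ of $r$ long items, with $1\le r\le t$. The probability of $U'\subseteq U$ depends on $\sigma$ only through whether $\sigma\in U'$. Condition on $i$, and subtract its value when $\sigma\notin U'$ from its value when $\sigma\in U'$. For even $i$, the difference is

$$\frac{(j_i-1)_{r-1}}{(d-1)_{r-1}}-\frac{(j_i-1)_r}{(d-1)_r}=(d-j_i)\,\frac{(j_i-1)_{r-1}}{(d-1)_r}.$$

For odd $i$, it is

$$0-\frac{(j_i)_r}{(d-1)_r}=-j_i\,\frac{(j_i-1)_{r-1}}{(d-1)_r}.$$

Averaging with weights $w_i/Z$ gives zero, by (6) with $P(j)=(j-1)_{r-1}$. So $\Pr(U'\subseteq U)$ does not depend on $\sigma$.

The probability that $r$ given positions hold the items of $U'$ in a given order is $\Pr(U'\subseteq U)/(k)_r$. Patterns that repeat a long item have probability zero. These probabilities determine all $t$-wise marginals, since the indicator of the filler is one minus the sum of the indicators of the long items. This proves the hiding property.

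When $i=0$, the sequence consists of $\sigma$ and $k-1$ fillers. It fits and earns 1, so $V\ge w_0/Z=1/((d-1)Z)$.

The even terms of $Z$ sum to at most $(t+1)/(d-k)$. The odd terms sum to at most $\frac2\Lambda\sum_{i\text{ odd}}i^{-2}<\frac5{2\Lambda}$. For $t=1$ we have $j_1=k$ and $\psi_1=1$, which gives the stated value. Finally, $B\le a/d$, so $B/V\le aZ$. ∎

### Proofs of Main Results

**Theorem 1 (restated).** *We have $\frac1{36}\min\{1,t^2/\rho\}\le\alpha_t(W,\rho)\le20t^2/\rho$. With learner budget $\beta W$, the ratio is at most $20\beta t^2/\rho$.*

*Proof. Impossibility.* If $W<2t^2$, the bound exceeds 1 and is trivial. Otherwise apply Lemma 5 with

$$k=\lfloor W/2\rfloor+1,\qquad b=\min\{\rho,\lceil W/2\rceil\}\ge\rho/2.$$

Then $\Lambda=\lfloor W/(2t^2)\rfloor\ge W/(4t^2)$, and the learner can output at most $2\beta W/\rho$ long items. By Lemma 4, every achievable ratio is at most

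$$\frac{2\beta W}{\rho}\Big(\frac{t+1}{d-k}+\frac{10t^2}{W}\Big).$$

Letting $d\to\infty$ proves the bound. (The choice $d=2k$ already gives $28\beta t^2/\rho$, with $O(W)$ items and planted value at least $1/(21t^2)$.)

*Achievability.* Let $L=(\pi_1,\dots,\pi_k)$ attain $\mathrm{OPT}$. Set

$$m=\min\{\lceil t/2\rceil,\lfloor\sqrt\rho\rfloor\},\qquad q(u)=\frac{m^2}{2\rho}\,p_m(u)^2.$$

By Lemma 3, $q$ has degree at most $2(m-1)\le t-1$, and its absolute coefficients sum to at most $7^t$. Define

$$u_i(x)=\frac{C_i(x)}{W\rho}=\frac1W\sum_{j\le i}\frac{\ell(\pi_j(x))}{\rho}\in(0,1],\qquad z^*(x)=\sum_{i=1}^kq(u_i(x))\,e_{\pi_i(x)}.$$

We check three properties of $z^*$.

First, $z^*\in\operatorname{conv}\mathcal H_t$. Each power $u_i^r$ expands into $i^r\le W^r$ products of $r$ normalized lengths, each with coefficient $W^{-r}$. The absolute coefficients in the resulting expansion of $z^*$ therefore sum to at most $7^tW=R$. This suffices because $\mathcal H_t$ contains zero and both signs.

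Second, $z^*(x)\in\mathcal P_x$ for every $x$. Its entries are nonnegative. Put $u_0=0$. The envelope in Lemma 3 is nonincreasing, so

$$\sum_i\ell(\pi_i(x))\,q(u_i)=W\rho\sum_i(u_i-u_{i-1})\,q(u_i)\le\frac{Wm^2}{2}\int_0^\infty\min\{1,(m^2u)^{-2}\}\,du=W.$$

Third, $z^*$ retains enough reward. If $C_i(x)\le W$, then $u_i\le1/\rho\le1/m^2$. Hence $q(u_i)\ge\lambda$, where $\lambda=2m^2/(9\rho)\le1$. For every set $A$, inequality (1) gives

$$f_x(A)+\sum_sz_s^*(x)f_x(s\mid A)\ge\lambda\Big[f_x(A)+\sum_{s\in L(x)}f_x(s\mid A)\Big]\ge\lambda f_x(L(x)).$$

Thus $\mathbb E_xf_x^*(z^*(x))\ge\lambda\,\mathrm{OPT}$.

For $\varepsilon\le1$, apply Lemma 2 with $T=\lceil25R^2n/\varepsilon^2\rceil$. The expected reward is at least $\frac{m^2}{9\rho}\mathrm{OPT}-\varepsilon$, and $m^2\ge\frac14\min\{t^2,\rho\}$. The algorithm makes $T\lceil2T\ln T\rceil$ calls with $M$ states each. Since $|\mathcal H_t|\le1+2tN^t$, the stated resource bounds follow. ∎

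**Theorem 2 (restated).** *For $W\ge16$, we have $\frac12\le\alpha_1^{\rm fit}(W)\le\frac12(1+1/\lfloor W^{1/4}\rfloor)^2$. The left bound holds for every $W$.*

*Proof. Impossibility.* Put $d=\lfloor W^{1/4}\rfloor\ge2$ and $k=d(d-1)$, so that $k^2\le W$. Take one large item $s_0$ of length $W-2k+1$, a set of $d$ medium items of length $k$, and a filler of length 1. For each medium item $\sigma$, let

$$f_\sigma(Y)=\tfrac12\mathbf 1\{s_0\in Y\}+\tfrac12\mathbf 1\{\sigma\in Y\}.$$

Let $\mu_\sigma$ be a uniformly random ordering of one of two multisets of size $k$:

- With probability $d/(d+1)$, take $s_0$, $\sigma$ and $k-2$ fillers. The length is $W-1$ and the reward is 1.
- With probability $1/(d+1)$, take $d$ copies of each medium item other than $\sigma$. The length is $k^2\le W$.

Every medium item has expected multiplicity $d/(d+1)$, whether or not it equals $\sigma$. The multiplicities of $s_0$ and the filler do not depend on $\sigma$ either. So the family is 1-hiding, all its sequences fit, and $V=d/(d+1)$.

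A feasible set containing $s_0$ has room for at most one medium item. A set without $s_0$ earns at most $1/2$. Hence $B\le\frac12(1+1/d)$, and Lemma 4 gives the bound.

*Achievability.* Let $L$ attain $\mathrm{OPT}_{\rm fit}$, and put $z^*(x)=\sum_ie_{\pi_i(x)}$. This map lies in $\operatorname{conv}\mathcal H_{\rm fit}$ because $L$ has at most $W$ members. It satisfies $z^*(x)\in\mathcal P_x$ because $L$ always fits. By (1), $f_x^*(z^*(x))\ge f_x(L(x))$. Lemma 2 with $T=\lceil25W^2n/\varepsilon^2\rceil$ gives expected reward at least $\frac12\mathrm{OPT}_{\rm fit}-\varepsilon$. ∎

**Corollary 1 (restated).** *For $\rho<W$ and $a=\lfloor W/\rho\rfloor$, we have $1-e^{-a/W}\le\alpha_1(W,\rho)\le a/(W-\rho+1)$. The numerator becomes $a+1$ if the last item may overflow.*

*Proof.* For the right bound, apply Lemmas 4 and 5 with $t=1$, $b=\rho$ and $k=W-\rho+1$, and let $d\to\infty$. The learner can output at most $a$ long items, or $a+1$ if the last item may overflow.

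For the left bound we use the main theorem of Ross et al. (2013) and its Weighted Majority corollary. They state that SCP, predicting $a$ items, earns at least $1-e^{-a/k}$ times the untruncated value of the best list of $k$ policies, up to an additive error. For fixed $a$, $k$ and confidence level, this error is at most $\varepsilon$ after $O(\varepsilon^{-2}\log N)$ rounds, each using $a$ draws.

Take $k=W$. Any $a$ items fit within the budget, and the untruncated benchmark is at least $\mathrm{OPT}$. This proves the left bound.

Both bounds equal $(1+o(1))/\rho$ as $\rho\to\infty$ and $W/\rho\to\infty$. ∎
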